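\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newenvironment{proof}{\noindent\emph{Proof:}}{\quad$\Box$\medskip}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\tm}{\mathrm{time}}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}
\title{Machine Games without Finiteness:\\ When Costly Computation Admits an Exact Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Halpern and Pass showed that a computable game played by Turing machines has a Nash equilibrium if there are finitely many types, finitely many deterministic machines, and every computable lottery over these machines is free. We weaken each of these three assumptions.

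With finitely many types and actions, the set of machines and the complexity function can be arbitrary, provided that no player's utility increases with his own complexity.

With arbitrarily many types, finitely many actions, and free randomization, let the players choose among all Turing machines that always halt. They receive bounded computable payoffs that do not increase with their own complexity, and pay computable nondecreasing charges $\psi$ for size and $\varphi$ for time. Every such game with a computable prior has an equilibrium if and only if $\varphi$ is bounded and $\sup\psi$ is either infinite or not computable.

Finally, for the games with finitely many types, we determine which lotteries have to be free. They are those of finite automata for two-player rational games, those of one-counter automata for rational games with three or more players, and those of two-counter automata for computable games with two or more players.
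\end{abstract}

\section{Introduction}

A worker is handed a bit string of unpredictable length and is asked for its last bit. He can read to the end, or he can guess. His employer decides whether to audit him, rewarding a right answer and fining a wrong one. An audit is worth her while only if he is likely to be guessing. In equilibrium she audits with the probability that just offsets his cost of reading. Now suppose that both of them play by choosing programs, and pay a fixed price for each state of the program and each step that it takes. The probability of an audit then depends on the expected running time of a program. We shall see that, for suitable stakes and a suitable computable distribution on strings, no program can toss a coin with this bias. The game has no equilibrium, although randomizing costs nothing.

The study of players who are machines goes back to Neyman (1985), who bounded the size of a player's automaton, and Rubinstein (1986), who charged for it. Halpern and Pass (2015) gave a general framework, in which each player chooses a Turing machine and utility depends on the complexity of the machines as well as on their outputs. They showed that a charge for randomization can destroy all equilibria. Their main theorem says that a computable game does have an exact Nash equilibrium under three assumptions: the type space is finite, the players mix over a finite set of deterministic machines, and all computable ways of mixing are free. The proof applies the Tarski--Seidenberg transfer principle, following Lipton and Markakis (2004); see also Prasad (2009).

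Related work has mostly changed the model or the solution concept. Ben-Sasson, Kalai, and Kalai (2007) attach a cost to each strategy and leave mixing free. Fortnow and Santhanam (2010) discount payoffs by running time, and study existence in that model. Halpern, Pass, and Reichman (2015) show, under a cryptographic assumption, that polynomial-time players may have no equilibrium, and suggest studying limits on space. Approximate equilibria that need little randomness are studied by Lipton, Markakis, and Mehta (2003), Babichenko, Barman, and Peretz (2017), and Hub\'a\v{c}ek, Naor, and Ullman (2015). We keep exact equilibrium, and ask how far the three assumptions can be relaxed.

First, finiteness of the set of machines is not needed in games with finitely many types and actions in which no player likes his own complexity. Any set of machines and any complexity function, computable or not, will do (Theorem~\ref{thm:finite}). The theorem also covers finite sets of machines with arbitrary utilities, so it contains both existence theorems of Halpern and Pass.

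Second, we drop both finiteness assumptions together. Randomization is free, the prior is any computable distribution on strings, there are finitely many actions, and the players choose among all machines that always halt. On top of bounded computable payoffs, nonincreasing in their own complexity, they pay computable nondecreasing charges $\psi$ for size and $\varphi$ for running time. We characterize the pairs $(\psi,\varphi)$ for which an equilibrium always exists (Theorem~\ref{thm:main}). The charge for time must be bounded, and the supremum of the charge for size must \emph{fail} to be a computable real number. Thus an unbounded charge for size is good enough, and so is a bounded charge with a noncomputable limit, but a charge such as $1-1/s$ is not. Linear charges for both size and time can destroy existence. They do not if the players are confined to polynomial-time machines and the length of a type has finite moments of all orders (Example~\ref{ex:poly}).

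Third, in the finite-type games above, we find exactly which lotteries need to be free (Theorem~\ref{thm:lotteries}). For rational games with two players, the answer is the lotteries that a finite automaton can carry out. With three or more players, it is those of an automaton with one counter. Only for general computable games is the full assumption of Halpern and Pass required.

\paragraph{Paper Outline}
Section~\ref{sec:framework} sets up the model. Section~\ref{sec:suff} proves the existence results. Section~\ref{sec:none} constructs the games that complete the characterization for infinite type spaces. Section~\ref{sec:lotteries} deals with the lotteries, and Section~\ref{sec:conclusion} lists some open questions.

\section{A Framework with Costly Machines and Costly Lotteries}\label{sec:framework}

\subsection{Bayesian Machine Games}

We use the model of Halpern and Pass, but separate the cost of running a machine from the cost of selecting it at random.

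\begin{dfn}[Bayesian machine game]
A \emph{Bayesian machine game} with players $[m]=\{1,\dots,m\}$ consists of
\begin{itemize}
\item a distribution $\Pr$ on a set $T$ of profiles $\vec t=(t_1,\dots,t_{m+1})$ of bit strings, where $t_i$ is the type of player $i$ and $t_{m+1}$ is the type of nature;
\item for each player $i$, a nonempty set $\M_i$ of deterministic Turing machines, and a complexity $\mathcal C_i(M,t_i)\in\N^d$ for each $M\in\M_i$ and each type $t_i$;
\item for each player $i$, a utility $u_i(\vec t,\vec a,\vec c)$, bounded above, that depends on the profiles of types, outputs, and complexities.
\end{itemize}
The game is \emph{monotone} if each $u_i$ is nonincreasing in every coordinate of $c_i$.
\end{dfn}

A machine that does not halt is considered to output a special symbol. Monotonicity says nothing about how $u_i$ depends on the complexities of the other players, so it allows races. The \emph{underlying game} is the normal-form game with strategy sets $\M_i$ and payoffs
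\[
U_i(\vec M)=\sum_{\vec t\in T}\Pr(\vec t\,)\,
u_i\bigl(\vec t,\,(M_j(t_j))_{j\in[m]},\,(\mathcal C_j(M_j,t_j))_{j\in[m]}\bigr)\in[-\infty,\infty).
\]
A real number is \emph{computable} if some algorithm approximates it to any requested precision. A game with finite $T$ is \emph{rational}, \emph{algebraic}, or \emph{computable} if each probability $\Pr(\vec t\,)$ and each value of each $u_i$ is a number of that kind.

\subsection{Nash Equilibrium in Machine Games}

A \emph{lottery} is a Turing machine that reads only fair random bits, halts with probability 1, and outputs a natural number. A \emph{mixed machine} for player $i$ is a lottery $L$ together with a computable map $f:\N\to\M_i$. It runs $L$, obtains $j$, and then runs $f(j)$ on the player's type.

Using $L$ reduces the player's expected utility by a \emph{charge} $\kappa(L)\in[0,\infty]$, which may reflect the size of $L$, its running time, its memory, or anything else. The lottery is \emph{free} if $\kappa(L)=0$. We assume that the lottery that simply outputs 1 is free, so that deterministic play is not charged. \emph{Randomization is free} if every lottery is free. In that case the mixed machines form what Halpern and Pass call the computable convex closure of $\M_i$.

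\begin{dfn}[Nash equilibrium]
A profile of mixed machines is a \emph{Nash equilibrium} if no player can raise his expected utility, net of the charge, by switching to another mixed machine.
\end{dfn}

By a \emph{probability vector} we mean a finite vector $p=(p_1,\dots,p_n)$ of positive numbers with sum 1. It is \emph{free} if there are a free lottery $L$ and a computable relabeling $h:\N\to[n]$ such that $h(L)$ has distribution $p$. Every computable probability vector is the distribution of a lottery: generate a uniform point of $[0,1]$ bit by bit, until it is known which of $n$ consecutive intervals of lengths $p_1,\dots,p_n$ contains it. Conversely, the probabilities of the outcomes of a lottery, however relabeled, are computable, since each can be approximated from below and their sum is 1.

\begin{lemma}\label{lem:basic}
A profile of mixed machines is a Nash equilibrium if its lotteries are free and the distributions that it induces on the sets $\M_i$ form a mixed equilibrium of the underlying game. The converse holds if each player has a machine whose payoff in the underlying game is bounded below.
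\end{lemma}

\begin{proof}
Fix the mixed machines of the other players. Player $i$ gets the average payoff of the machines that he selects, minus the charge. This is at most the supremum of the payoffs of the machines in $\M_i$, each of which he can play without charge. The first claim follows. Under the extra assumption the supremum is finite. It is then attained only if the charge is 0 and every machine selected with positive probability attains it.
\end{proof}

\section{Sufficient Conditions for the Existence of Equilibrium}\label{sec:suff}

Both of our existence proofs find a finite game inside the infinite one. A \emph{core} is a profile of nonempty finite sets $S_i\subseteq\M_i$ with the following property: for each $M\in\M_i$ there is an $M'\in S_i$ such that $U_i(M',\vec M_{-i})\ge U_i(M,\vec M_{-i})$ for all $\vec M_{-i}\in\prod_{j\ne i}S_j$. Once a core is found, the argument of Halpern and Pass applies.

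\begin{lemma}\label{lem:core}
Let $F$ be the field of real algebraic numbers or the field of computable reals, or let $F=\Q$ and $m=2$. If there is a core on which all payoffs lie in $F$, and every probability vector over $F$ is free, then there is a Nash equilibrium.
\end{lemma}

\begin{proof}
The restriction of the underlying game to the core has a mixed equilibrium (Nash 1951). Its equilibria are the solutions of a finite system of polynomial inequalities over $F$. The first two fields are real closed. By the transfer principle (Tarski 1951), a finite system of polynomial inequalities over a real closed subfield of the reals has a solution in that subfield whenever it has a real solution.

In the third case, fix the supports of one equilibrium. The conditions that the strategies be supported on these sets, and that all members of these sets be best responses, are linear over $\Q$. They have a real solution, and hence a rational one.

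In each case we get an equilibrium of the restricted game with probabilities in $F$. By the definition of a core, no machine outside the core is a profitable deviation. Now apply Lemma~\ref{lem:basic}.
\end{proof}

\subsection{Arbitrary Sets of Machines}

With infinitely many machines, a player may face infinitely many trade-offs between his complexity on one type and on another. His utility need not become low as his complexity grows. The following theorem shows that this does not matter.

\begin{thm}\label{thm:finite}
Let $G$ be a Bayesian machine game with a finite type space. Suppose that either every $\M_i$ is finite, or $G$ is monotone and the machines produce only finitely many different outputs on the types in $T$. Then $G$ has a Nash equilibrium in each of the following cases:
\begin{itemize}
\item[(a)] $G$ is rational, $m=2$, and every rational probability vector is free;
\item[(b)] $G$ is algebraic and every algebraic probability vector is free;
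\item[(c)] $G$ is computable and every computable probability vector is free.
\end{itemize}
\end{thm}

\begin{proof}
Each $U_i(\vec M)$ is a finite sum of products of numbers in the relevant field. By Lemma~\ref{lem:core}, it suffices to find a core. If the sets $\M_i$ are finite, they form one.

Otherwise, let $T_i$ be the set of types of player $i$. Put two machines of $\M_i$ in the same class if they have the same output on every type in $T_i$. There are finitely many classes. Associate with $M$ the vector $(\mathcal C_i(M,t_i))_{t_i\in T_i}\in\N^{d|T_i|}$. By the lemma of Dickson (1913), a subset of $\N^k$ has finitely many minimal elements in the coordinatewise order, and each of its elements lies above a minimal one. For each class, and each minimal vector in that class, put one machine with that vector into $S_i$.

Then $S_i$ is finite. For each $M\in\M_i$, it contains a machine that has the same output as $M$, and no greater complexity, on every type. By monotonicity, that machine does at least as well as $M$ against any opponents.
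\end{proof}

Case (c) with finite sets of machines gives Theorem 5.4 of Halpern and Pass, whose proof assumes computability. Their Theorem 5.3 concerns machines with bounded outputs when complexity is ignored. It follows from the monotone alternative, since on a finite type space any such randomized machine acts as a mixture of deterministic ones. Neither half of that alternative can simply be dropped: there is no equilibrium if the winner is the player with the larger output, or the one with the larger complexity.

\subsection{Arbitrary Type Spaces}

We now let the types be strings of unbounded length, and measure complexity by size and time. Here a machine has a read-only input tape, a work tape over a fixed alphabet, and one halting state for each action in a finite set. Let $\size(M)\ge1$ be the number of its other states, and let $\tm(M,t)\ge1$ be the number of steps that it takes on input $t$. Up to the names of the states, there are finitely many machines of each size. The input head starts on the first cell and moves at most one cell per step, so the first $j$ steps depend only on the first $j$ cells.

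\begin{dfn}[$(\psi,\varphi)$-game]
Let $\psi$ and $\varphi$ be computable nondecreasing functions from the positive integers to the nonnegative rationals. A \emph{$(\psi,\varphi)$-game} is a Bayesian machine game with finitely many actions in which
\begin{itemize}
\item an algorithm, given any profile $\vec t$ of strings, approximates $\Pr(\vec t\,)$ to any requested precision;
\item $\M_i$ consists of all machines that halt on every input, and randomization is free;
\item the complexity is $c_i=(\size(M_i),\tm(M_i,t_i))$, and
\[
u_i=v_i(\vec t,\vec a,\vec c)-\psi(\size(M_i))-\varphi(\tm(M_i,t_i)),
\]
where $v_i$ is bounded, is nonincreasing in $c_i$, and can be approximated to any requested precision by an algorithm that is given its arguments.
\end{itemize}
\end{dfn}

Write $\psi_\infty=\sup_s\psi(s)$. It can be infinite. It can also be finite and not computable, as for $\psi(s)=\sum_{n\le s}2^{-k_n}$, where $k_1,k_2,\dots$ is a computable listing, without repetition, of an undecidable set (Specker 1949).

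\begin{thm}\label{thm:main}
Every $(\psi,\varphi)$-game has a Nash equilibrium if and only if $\varphi$ is bounded and $\psi_\infty$ is either infinite or not computable.
\end{thm}

We prove sufficiency here and necessity in Section~\ref{sec:none}. When $\psi$ is unbounded, large machines are ruled out by their price alone. That much is the familiar observation that unbounded strategy costs leave finitely many strategies in play. When $\psi$ is bounded, we need to replace a large machine by a small one that is nearly as good.

\begin{lemma}\label{lem:truncate}
Let $M$ halt on every input, and let $\lambda\in\N$. There is a machine $M'$ of size at most $2^{\lambda+1}$ that always halts within $\lambda+1$ steps, is no slower than $M$ on any input, and has the same output as $M$ on all inputs of length at most $\lambda$.
\end{lemma}

\begin{proof}
The nonhalting states of $M'$ are the strings of length at most $\lambda$, and the initial state is the empty string. In state $x$, the machine has read $x$ and is reading the next cell. If the cell is blank, it halts with output $M(x)$. Suppose that the cell contains a bit $\beta$. If $M$ halts on $x\beta$ within $|x|+1$ steps, then $M$ behaves in the same way on every extension of $x\beta$, and $M'$ halts with that output. If not, $M'$ moves to state $x\beta$ when $|x|<\lambda$, and halts with an arbitrary output when $|x|=\lambda$.

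Thus $M'$ takes a $j$th step only if $M$ has not halted after $j-1$ steps. The arbitrary output is used only on inputs longer than $\lambda$.
\end{proof}

The next proposition is somewhat more than we need. If $\varphi$ is bounded, it applies to the full set of machines, and gives the sufficiency half of Theorem~\ref{thm:main}.

\begin{prop}\label{prop:exists}
Suppose that $\psi_\infty$ is infinite or not computable. In a $(\psi,\varphi)$-game, replace each $\M_i$ by a subset that includes all machines of bounded running time, and all of whose members satisfy $\E[\varphi(\tm(M,t_i))^2]<\infty$. The resulting game has a Nash equilibrium.
\end{prop}

\begin{proof}
Given $\epsilon>0$, we can find by search a finite set of type profiles of probability greater than $1-\epsilon$. This has two consequences.

First, every $U_i(\vec M)$ is computable. The utility of player $i$ under $\vec M$ is a computable function of $\vec t$, because the machines halt. Its second moment is at most some integer $B$. By the Cauchy--Schwarz inequality, the profiles outside the finite set contribute at most $\sqrt{B\epsilon}$ in absolute value to its expectation.

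Second, let $\delta(\lambda)$ be the probability that some player has a type longer than $\lambda$. Then $\delta(\lambda)$ can be approximated to any precision given $\lambda$, and it tends to 0.

Let $V$ be a positive integer that bounds all $|v_i|$. We claim that, for some $\lambda$,
\begin{equation}\label{eq:gap}
\psi_\infty-\psi(2^{\lambda+1})>2V\delta(\lambda).
\end{equation}
This is clear if $\psi_\infty=\infty$. Suppose that $\psi_\infty$ is finite and (\ref{eq:gap}) fails for every $\lambda$. Given $\epsilon$, search for a $\lambda$ with $2V\delta(\lambda)<\epsilon$. Then $\psi(2^{\lambda+1})$ is within $\epsilon$ of $\psi_\infty$. So $\psi_\infty$ is computable, contrary to assumption.

Fix $\lambda$ as in (\ref{eq:gap}), and choose $s^*\ge2^{\lambda+1}$ with $\psi(s^*)-\psi(2^{\lambda+1})>2V\delta(\lambda)$. Let $S_i$ consist of the machines in $\M_i$ of size at most $s^*$. Consider a larger machine $M\in\M_i$, and the machine $M'\in S_i$ given by Lemma~\ref{lem:truncate}. Fix the machines of the opponents, and let player $i$ switch from $M$ to $M'$.

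His charge for time does not increase. If $|t_i|\le\lambda$, his output is unchanged and his complexity is no greater, so $v_i$ does not decrease. On the remaining types, $v_i$ decreases by at most $2V$. His charge for size falls by more than $2V\delta(\lambda)$. So he gains by switching. Hence the sets $S_i$ form a core, and Lemma~\ref{lem:core} applies.
\end{proof}

\begin{example}[Polynomial-time players]\label{ex:poly}
{\rm Let the players choose among all polynomial-time machines, and pay a positive price for each state and for each step. Suppose that the length of each player's type has finite moments of all orders, as it does when it is geometrically distributed. Then every machine's running time has a finite second moment. By Proposition~\ref{prop:exists} there is an exact equilibrium, for every computable prior of this kind and all payoffs $v_i$ as above.}
\end{example}

\section{Games with Free Randomization and No Equilibrium}\label{sec:none}

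The two conditions in Theorem~\ref{thm:main} guard against different failures. If the charge for size converges at a computable rate, a game can reward larger machines faster than they are penalized, so that no machine is optimal. If the charge for time is unbounded, the equilibrium probabilities can be beyond the reach of any lottery. Propositions~\ref{prop:size} and~\ref{prop:time} together prove the necessity half of the theorem. In both games a machine that halts at once has bounded payoff, so the converse in Lemma~\ref{lem:basic} applies.

\begin{prop}\label{prop:size}
If $\varphi$ is bounded and $\psi_\infty$ is a computable real, there is a one-player $(\psi,\varphi)$-game with two actions and no Nash equilibrium.
\end{prop}

\begin{proof}
Since $\psi_\infty$ is computable, we can compute integers $0=s_0<s_1<\cdots$ with $\psi_\infty-\psi(s_n)<2^{-n}$ for $n\ge1$. Put $B=\max\{1,\psi_\infty\}$. Then $\psi_\infty-\psi(s)\le B2^{1-n}$ whenever $n\ge1$ and $s>s_{n-1}$. Choose an integer $R>32B$ with $\varphi\le R/4$.

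Nature picks a \emph{level} $n\ge1$ with probability $2^{-n}$, a uniform string $x\in\{0,1\}^{\ell_n}$, and a uniform bit $\beta$. The player's type is $1^n0x\beta$, which has length $D_n=n+\ell_n+2$. His payoff $v$ is $R$ if he outputs $g_n(x)\oplus\beta$ within $D_n$ steps, and is 0 otherwise. Say that a machine \emph{passes} $x$ at level $n$ if it earns $R$ for both values of $\beta$.

We choose $\ell_n$ and $g_n:\{0,1\}^{\ell_n}\to\{0,1\}$ so that no machine of size at most $s_n$ passes more than $3/4$ of the strings at level $n$. To pass $x$, a machine must output $g_n(x)$ on $1^n0x0$. For a random $g_n$, Hoeffding's inequality shows that a given machine does so for more than $3/4$ of the strings with probability at most $\exp(-2^{\ell_n}/8)$. There are finitely many machines to consider, so a suitable $g_n$ exists when $\ell_n$ is large. The condition involves only runs of bounded length, so $\ell_n$ and $g_n$ can be found by search. Thus we have a $(\psi,\varphi)$-game.

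For fixed $n$ and $x$, consider the average of $v-\varphi(\tm)$ over the two values of $\beta$. A machine that passes $x$ must read $\beta$, so it takes exactly $D_n$ steps, and the average is $W_n=R-\varphi(D_n)$. For a machine that does not pass $x$, the average is at most $R/2\le W_n-R/4$. Let $W=\sum_{n\ge1}2^{-n}W_n$. If $s_{n-1}<\size(M)\le s_n$, then
\[
U(M)\le W-2^{-n}\cdot\frac14\cdot\frac R4-\psi_\infty+B2^{1-n}<W-\psi_\infty .
\]
On the other hand, for each $k$ there is a machine that stores the tables $g_1,\dots,g_k$ in its states, passes every string at the first $k$ levels, and halts on all inputs. Its payoff is at least $\sum_{n\le k}2^{-n}W_n-2^{-k}R/4-\psi_\infty$, which tends to $W-\psi_\infty$. So no machine is optimal, and by Lemma~\ref{lem:basic} there is no equilibrium.
\end{proof}

We turn to the game of the introduction. It is easy to make the expected running time of one machine noncomputable. The difficulty is that the worker may use any machine, including one that gives up on long inputs. We choose the prior so that giving up saves him less than the extra states would cost.

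\begin{prop}\label{prop:time}
If $\varphi$ is unbounded, there is a two-player $(\psi,\varphi)$-game with two actions and no Nash equilibrium. If $\psi$ is not eventually constant, the payoffs $v_i$ can be taken to be independent of the complexities.
\end{prop}

\begin{proof}
We may assume that $\psi(s)<\psi_\infty$ for all $s$. Indeed, if $\psi$ is eventually constant, carry out the construction for $\psi(s)+1-2^{-s}$, and move the added term into $v_i$. All machines below halt on every input.

\medskip\noindent\emph{The relevant machines.}
Let $e$ be the empty string, and put $b(M)=\psi(\size(M))+\varphi(\tm(M,e))$. Say that $M$ \emph{solves} $x$ if $M(x0)=0$ and $M(x1)=1$. It then takes at least $|x|+1$ steps on both inputs.

Fix a machine that solves every string and halts on $e$ in one step, and let $b^*$ be its value of $b$. Then $b^*<\psi_\infty+\varphi(1)$. For any $B<\psi_\infty+\varphi(1)$, only finitely many machines have $b(M)\le B$, since their sizes are bounded. Hence $\K=\{M:b(M)\le b^*\}$ is finite, and there is a $\gamma>0$ such that $b(M)\ge b^*+\gamma$ for all $M\notin\K$.

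Let $\K^*\subseteq\K$ be maximal with the property that infinitely many strings are solved by all of its members. It is nonempty. By maximality, each machine in $\K\setminus\K^*$ solves only finitely many of those strings. Deleting these leaves an infinite decidable set $S$, all of whose strings are solved by every machine in $\K^*$ and by no other machine in $\K$. For $x\in S$, put
\[
h_M(x)=\frac{\varphi(\tm(M,x0))+\varphi(\tm(M,x1))}{2},
\qquad
g(x)=\min_{M\in\K^*}h_M(x).
\]
Then $g(x)\ge\varphi(|x|+1)$. Some $M^*\in\K^*$ attains the minimum for infinitely many $x\in S$. Among these strings we can compute a sequence $x_1,x_2,\dots$ of increasing lengths with $g(x_n)\ge2^n$.

\medskip\noindent\emph{The prior.}
Let $k_1,k_2,\dots$ be a computable listing, without repetition, of an undecidable set of positive integers. Choose a rational $\eta\in(0,1)$ with $(1-\eta)(b^*+\gamma)>b^*+\eta$. Player 1, the employer, always has type $e$. Player 2, the worker, has each of the types $x_n0$ and $x_n1$ with probability $\eta2^{-k_n}/(2g(x_n))$. These probabilities sum to a number $\mu\in(0,\eta]$, which is computable because $g(x_n)\ge2^n$. With probability $1-\mu$, the worker has type $e$. This prior is computable. The worker's expected charge for using $M$ is
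\begin{equation}\label{eq:cost}
\cost(M)=\psi(\size(M))+(1-\mu)\,\varphi(\tm(M,e))+\sum_{n\ge1}\eta2^{-k_n}\frac{h_M(x_n)}{g(x_n)} .
\end{equation}
Three facts follow.
\begin{enumerate}
\item Every machine costs at least $b_0=\psi(1)+\varphi(1)$. The one-state machines that halt at once with a constant output cost exactly $b_0$.
\item We have $\cost(M^*)\le b^*+\eta$, while every $M\notin\K$ has $\cost(M)\ge(1-\eta)(b^*+\gamma)>\cost(M^*)$.
\item The finite number $c^*=\min_{M\in\K^*}\cost(M)$ is not computable. To see this, take $M\in\K^*$ attaining the minimum. The $n$th term of the series in (\ref{eq:cost}) is a rational that can be computed from $n$, and is at least $\eta2^{-k_n}$. If $c^*$ were computable, the sum of the series would be too. Given $k$, we could then find an $n_0$ beyond which the tail is less than $\eta2^{-k}$, and check whether $k$ is among $k_1,\dots,k_{n_0}$. This would decide the undecidable set.
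\end{enumerate}

\noindent\emph{The payoffs.}
The actions are 0 and 1. Let $z=0$ if the worker's type is $e$. Otherwise, let $z=1$ if his action is the last bit of his type, and $z=-1$ if it is not. Choose rationals $\theta\in(0,\mu)$ and $P>(c^*-b_0)/\mu$, and put
\[
v_1=a_1(\theta-z),\qquad v_2=Pa_1z .
\]
The \emph{score} of a machine is the expectation of $z$ when the worker uses it. Every score is at most $\mu$. Machines in $\K^*$ have score $\mu$, the other machines in $\K$ have score at most 0, and constant machines have score 0.

Suppose that there is an equilibrium, and let $q$ be the probability that $a_1=1$. This is a computable number. The worker's payoff from a machine $M$ is $Pq$ times its score, minus $\cost(M)$. By the second fact, machines outside $\K$ are strictly worse than $M^*$. The best payoff in $\K^*$ is $Pq\mu-c^*$. By the first fact, the best payoff in $\K\setminus\K^*$ is $-b_0$.

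If $Pq\mu-c^*>-b_0$, the worker uses only machines in $\K^*$, so $\E z=\mu>\theta$. The employer can play either action at the least possible cost, so $q=0$. This gives $c^*<b_0$, which is impossible. If $Pq\mu-c^*<-b_0$, the worker uses only machines in $\K\setminus\K^*$, so $\E z\le0<\theta$ and $q=1$. This contradicts the choice of $P$. Therefore $c^*=b_0+Pq\mu$. The right side is computable, which contradicts the third fact.
\end{proof}

\section{How Much Randomization Must Be Free}\label{sec:lotteries}

We return to finite type spaces. Cases (a) and (b) of Theorem~\ref{thm:finite} ask that certain probability vectors be free. We first show that these vectors are produced by very weak devices, and then that none of them can be spared.

A \emph{$k$-counter lottery} has a finite control and $k$ counters, initially 0. At each step it reads one fresh random bit, tests each counter for zero, changes state, and changes each counter by at most 1. Its outcome is the label of its halting state, and it must halt with probability 1. A 0-counter lottery is a finite automaton.

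Sampling by automata was studied by Knuth and Yao (1976). Mossel and Peres (2005) and Flajolet, Pelletier, and Soria (2011) use pushdown automata and branching processes to obtain algebraic probabilities. The construction below is in that tradition. What we need from it is that a single counter reaches every algebraic number, and does so quickly.

\begin{prop}\label{prop:counters}
A probability vector with $n\ge2$ entries is the distribution of a 0-counter lottery if and only if it is rational, of a 1-counter lottery if and only if it is algebraic, and of a 2-counter lottery if and only if it is computable. In the first two cases the lottery can be chosen to halt in $O(\log n)$ expected steps, where the implied constant is absolute.
\end{prop}

\begin{proof}
The ``only if'' statements are known. A 0-counter lottery is a finite Markov chain with rational transition probabilities. A 1-counter lottery is a probabilistic pushdown automaton. The probabilities with which such an automaton terminates in its various states belong to the least nonnegative solution of a finite system of polynomial equations over $\Q$, and so are algebraic (Esparza, Ku\v{c}era, and Mayr 2004; Etessami and Yannakakis 2009). Every lottery has a computable distribution. Conversely, a computable vector is the distribution of a Turing machine. Two counters can simulate that machine (Minsky 1961), with the finite control tossing its coins.

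For the two remaining claims, place the outcomes at the leaves of a balanced binary tree, and descend with the appropriate conditional probabilities. It suffices to toss a coin of bias $\alpha\in(0,1)$ in $O(1)$ expected steps, leaving the counter at 0.

If $\alpha$ is rational, compare random bits with the binary digits of $\alpha$ until they differ. The digits are eventually periodic, so no counter is needed, and the expected number of comparisons is 2.

Now let $\alpha$ be irrational with minimal polynomial $f\in\Q[y]$, so that $f'(\alpha)\ne0$. For a small rational $s>0$, choose a rational $r$ with $|r-\alpha|\le s^2$, and put $\lambda=(\alpha-r)/s$. Expanding $f(r+s\lambda)=0$ and solving for the linear term gives
\begin{equation}\label{eq:fixed}
\lambda=\sum_{k\ne1}a_k\lambda^k,
\qquad
a_k=-\frac{f^{(k)}(r)\,s^{k-1}}{k!\,f'(r)}\in\Q ,
\end{equation}
where $0\le k\le\deg f$. As $s\to0$, each $a_k$ with $k\ne1$ is $O(s)$; for $k=0$ this holds because $f(r)=O(s^2)$. Fix $s$ so small that
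\[
\sum_{k\ne1}(k+1)|a_k|\le\tfrac12,\qquad 0\le r-s,\qquad r+s\le1 .
\]
Then also $|\lambda|\le s\le1$.

Define a random pair $(K,\xi)$ as follows. For each $k\ne1$, with probability $|a_k|$, let $K=k$ and let $\xi$ be the sign of $a_k$. With the remaining probability, let $K=0$ and let $\xi$ be a uniform sign. Then $\E K\le1/2$, and $\E[\xi\lambda^K]=\lambda$ by (\ref{eq:fixed}).

The lottery keeps a sign $\sigma$ in its finite control. It starts by setting $\sigma=1$ and the counter $c=1$. While $c>0$, it draws a fresh pair $(K,\xi)$, replaces $c$ by $c-1+K$, and replaces $\sigma$ by $\sigma\xi$. When $c=0$, it outputs heads with probability $r+s\sigma$.

The counter has drift at most $-1/2$, so the expected number of rounds is at most 2. The process $\sigma\lambda^c$ is a bounded martingale, since
\[
\E\bigl[\sigma\xi\lambda^{c-1+K}\mid\sigma,c\bigr]=\sigma\lambda^{c-1}\cdot\lambda=\sigma\lambda^c .
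\]
It starts at $\lambda$, so the final sign has expectation $\lambda$. The probability of heads is therefore $r+s\lambda=\alpha$.

To draw $(K,\xi)$, toss rational coins to test first for the remaining case, and then for $k=0,2,3,\dots$ in turn. A draw with value $K$, together with the update of the counter, takes $O(K+1)$ coins and counter operations. By Wald's identity, the total expected time is $O(1)$.
\end{proof}

To see that all these lotteries are needed, we force a player to use a prescribed one. Bubelis (1979) showed that every real algebraic number can be forced to occur in the equilibrium of a three-player game with rational payoffs, using players who generate the powers of a probability. We use the same idea, but we must control a player's entire strategy.

\begin{lemma}\label{lem:force}
For every probability vector $p$ there is a finite two-player game, with payoffs in the field generated by $p$, in all of whose mixed equilibria player 1 plays $p$. If $p$ is algebraic, there is a finite three-player game with rational payoffs that has the same property.
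\end{lemma}

\begin{proof}
In both games player 1 chooses $j\in[n]$, and $x$ denotes his equilibrium strategy.

In the first game, player 2 chooses a \emph{flag} $l\in[n]$ and gets $p_l-\mathbf 1[j=l]$, while player 1 gets $\mathbf 1[j=l]$. If $x\ne p$, player 2 uses only flags with $x_l<p_l$. Then $x$ is supported on these flags, so its entries sum to less than 1. Hence $x=p$.

For the second game, let $f_j(y)=\sum_kf_{jk}y^k$ be a rational multiple of the minimal polynomial of $p_j$, with $f_j'(p_j)<0$ and $\sum_k|f_{jk}|<1/(2n)$. Let $D$ bound the degrees. Choose $\rho>0$ so that, for all $j$,
\begin{equation}\label{eq:sign}
(p_j-y)f_j(y)>0\quad\text{whenever }0<|y-p_j|\le\rho .
\end{equation}
Choose rationals $r_j\in(p_j-\rho/n,\,p_j)$.

Player 3 chooses a word $w\in[n]^D$. Player 2 chooses either a flag $l\in[n]$ or a \emph{test} $(\pm,w')$ with $w'\in[n]^D$. The payoffs are as follows.
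\begin{itemize}
\item A flag $l$ gives player 2 the payoff $r_l-\mathbf 1[j=l]$, and gives player 3 the payoff 0.
\item A test gives player 2 the payoff $\pm\bigl(\mathbf 1[(w_2,\dots,w_D,j)=w']-\mathbf 1[w=w']\bigr)$, and gives player 3 the negative of this.
\item Player 1 gets $\sum_kf_{jk}\mathbf 1[w_1=\dots=w_k=j]$, plus 1 if player 2 chose the flag $j$. For $k=0$ the indicator is 1.
\end{itemize}

Consider an equilibrium, and let $\pi$ be the payoff of player 2. Tests come in opposite pairs, so $\pi\ge0$. Player 3 can get 0 by drawing his letters independently from $x$, so his payoff is nonnegative.

Suppose that $\pi>0$. Player 3 gets $-\pi$ times the probability of a test, so no test is used. Player 2 therefore uses only flags with $x_l<r_l$, and one of them has probability at least $1/n$. The corresponding action gives player 1 more than $1/(2n)$, while an action that is never flagged gives him less. So $x$ is supported on indices with $x_l<r_l<p_l$, which is impossible.

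Hence $\pi=0$. It follows that $x_j\ge r_j$ for all $j$. Since $x$ and $p$ both sum to 1, this gives $|x_j-p_j|\le\rho$ for all $j$. It also follows that every test has expected payoff 0. This says that the distribution of $w$ is unchanged when its first letter is deleted and an independent letter drawn from $x$ is appended. Repeating this $D$ times shows that the letters of $w$ are independent with distribution $x$.

Action $j$ thus gives player 1 the payoff $y_j+f_j(x_j)$, where $y_j$ is the probability of the flag $j$. Moreover, $y_j>0$ only if $x_j=r_j<p_j$. Player 1 does not gain by switching to $p$, so
\[
0\ge\sum_j(p_j-x_j)\bigl(y_j+f_j(x_j)\bigr)\ge\sum_j(p_j-x_j)f_j(x_j).
\]
By (\ref{eq:sign}), this forces $x=p$.
\end{proof}

Call a game \emph{admissible} if it has a finite type space and satisfies one of the two alternatives in Theorem~\ref{thm:finite}.

\begin{thm}\label{thm:lotteries}
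Fix the charge $\kappa$ and the number $m\ge2$ of players.
\begin{itemize}
\item[(a)] If $m=2$, every admissible rational game has a Nash equilibrium if and only if the distribution of every 0-counter lottery is free.
\item[(b)] If $m\ge3$, every admissible rational game has a Nash equilibrium if and only if the distribution of every 1-counter lottery is free.
\item[(c)] Every admissible computable game has a Nash equilibrium if and only if the distribution of every 2-counter lottery is free.
\end{itemize}
\end{thm}

\begin{proof}
By Proposition~\ref{prop:counters}, the three conditions say that all rational, all algebraic, and all computable probability vectors, respectively, are free. Sufficiency is then Theorem~\ref{thm:finite}.

For necessity, let $p$ be a vector of the relevant kind. Take the game of Lemma~\ref{lem:force}, using the three-player game in case (b) and the two-player game otherwise. Add dummy players as needed. Regard this as a machine game with one type, one machine for each action, and utilities that ignore complexity. If it has a Nash equilibrium, then by Lemma~\ref{lem:basic} player 1 selects his machines with distribution $p$ using a free lottery. So $p$ is free.
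\end{proof}

\begin{example}[Charging for memory]
{\rm Suppose that a lottery is free exactly when it is a finite automaton, so that any use of further memory is charged. Then every admissible rational game with two players has an equilibrium, but some with three players do not, however small the charge. One free counter restores existence for every number of players. It is enough to exempt the 1-counter lotteries that choose among $n$ outcomes in $O(\log n)$ expected steps.}
\end{example}

These automata are fast, but we have not bounded their number of states. Halpern and Pass note that free polynomial-time randomization yields approximate equilibria. If size is measured against the payoff table, and time in expectation, then small and fast lotteries yield exact equilibria in rational games.

\begin{prop}\label{prop:small}
Consider a finite game with at most $n\ge2$ strategies per player and rational payoffs, given by a table of $\ell$ bits. It has a mixed equilibrium in which each player's strategy is the distribution of a lottery that has $\ell^{O(1)}$ states and halts in $O(\log n)$ expected steps.
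\end{prop}

\begin{proof}
We use the following result (Basu, Pollack, and Roy 2006, Chapter 13). Given a satisfiable system of $s$ polynomial inequalities in $k$ variables, of degree at most $D\ge2$ and with $\tau$-bit integer coefficients, a deterministic algorithm finds an algebraic solution in time $(sD)^{O(k)}\tau^{O(1)}$. Within this time, each coordinate can be presented by an integer polynomial and an isolating interval.

Describe each strategy by its branching probabilities in a balanced binary tree. The equilibria are the solutions of a system in these variables in which $s$, $k$, $D$, and $\tau$ are all $\ell^{O(1)}$. Fix the solution that the algorithm finds. By bisection, the $j$th binary digit of any of its coordinates can be computed from the table in time $2^{\ell^C}j^C$, for an absolute constant $C$.

The lottery descends the tree, at each node comparing random bits with the digits of the branching probability until they differ. Its finite control holds the table, the algorithm, and the first $J$ digits for each node. It computes later digits only when they are needed. The $j$th digit is needed with probability $2^{1-j}$, so the expected time at a node is
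\[
O\Bigl(1+\sum_{j>J}2^{1-j}\,2^{\ell^C}j^C\Bigr).
\]
This is $O(1)$ for a suitable $J=\ell^{O(1)}$.
\end{proof}

Applied to a core, this shows that an admissible rational game has an exact equilibrium as soon as these lotteries are free, where $\ell$ is the length of the payoff table of the core.

\section{Conclusion}\label{sec:conclusion}

Exact equilibrium in machine games survives the loss of both finiteness assumptions, and rational games with finitely many types need far less free randomization than was previously assumed. With infinitely many types, however, the way in which size and time are priced matters even when randomization is free. Several questions remain.
\begin{itemize}
\item The game in Proposition~\ref{prop:size} uses deadlines. Suppose instead that running time is ignored altogether, and that complexity enters only through a strictly increasing charge for size with a computable limit. We do not know whether an equilibrium always exists.
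\item Proposition~\ref{prop:counters} gives lotteries of a weak kind, and Proposition~\ref{prop:small} gives small ones. Can an exact equilibrium of every rational three-player game be played by pushdown automata of polynomial size?
\item We have treated machines that act once. In games with mediators, a machine's input depends on what it has done so far. It would be interesting to find the analogue of Theorem~\ref{thm:main} for interactions of unbounded length.
\end{itemize}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Babichenko, Y., S. Barman, and R. Peretz (2017). Empirical distribution of equilibrium play and its testing application. \emph{Mathematics of Operations Research} 42. arXiv:1310.7654.
\item Basu, S., R. Pollack, and M.-F. Roy (2006). \emph{Algorithms in Real Algebraic Geometry}, 2nd edition. Springer.
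\item Ben-Sasson, E., A. T. Kalai, and E. Kalai (2007). An approach to bounded rationality. In \emph{Advances in Neural Information Processing Systems} 19.
\item Bubelis, V. (1979). On equilibria in finite games. \emph{International Journal of Game Theory} 8.
\item Dickson, L. E. (1913). Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors. \emph{American Journal of Mathematics} 35.
\item Esparza, J., A. Ku\v{c}era, and R. Mayr (2004). Model checking probabilistic pushdown automata. In \emph{Proc.\ 19th IEEE Symposium on Logic in Computer Science}.
\item Etessami, K. and M. Yannakakis (2009). Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. \emph{Journal of the ACM} 56.
\item Flajolet, P., M. Pelletier, and M. Soria (2011). On Buffon machines and numbers. In \emph{Proc.\ 22nd ACM--SIAM Symposium on Discrete Algorithms}.
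\item Fortnow, L. and R. Santhanam (2010). Bounding rationality by discounting time. In \emph{Proc.\ Innovations in Computer Science}. arXiv:0911.3162.
\item Halpern, J. Y. and R. Pass (2015). Algorithmic rationality: Game theory with costly computation. \emph{Journal of Economic Theory} 156. Theorem numbers refer to arXiv:1412.2993.
\item Halpern, J. Y., R. Pass, and D. Reichman (2015). On the non-existence of Nash equilibrium in games with resource-bounded players. arXiv:1507.01501.
\item Hub\'a\v{c}ek, P., M. Naor, and J. Ullman (2015). When can limited randomness be used in repeated games? arXiv:1507.01191.
\item Knuth, D. E. and A. C. Yao (1976). The complexity of nonuniform random number generation. In \emph{Algorithms and Complexity: New Directions and Recent Results}. Academic Press.
\item Lipton, R. J. and E. Markakis (2004). Nash equilibria via polynomial equations. In \emph{Proc.\ LATIN 2004}.
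\item Lipton, R. J., E. Markakis, and A. Mehta (2003). Playing large games using simple strategies. In \emph{Proc.\ 4th ACM Conference on Electronic Commerce}.
\item Minsky, M. L. (1961). Recursive unsolvability of Post's problem of ``tag'' and other topics in theory of Turing machines. \emph{Annals of Mathematics} 74.
\item Mossel, E. and Y. Peres (2005). New coins from old: Computing with unknown bias. \emph{Combinatorica} 25.
\item Nash, J. (1951). Non-cooperative games. \emph{Annals of Mathematics} 54.
\item Neyman, A. (1985). Bounded complexity justifies cooperation in the finitely repeated prisoners' dilemma. \emph{Economics Letters} 19.
\item Prasad, K. (2009). The rationality/computability trade-off in finite games. \emph{Journal of Economic Behavior and Organization} 69.
\item Rubinstein, A. (1986). Finite automata play the repeated prisoner's dilemma. \emph{Journal of Economic Theory} 39.
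\item Specker, E. (1949). Nicht konstruktiv beweisbare S\"atze der Analysis. \emph{Journal of Symbolic Logic} 14.
\item Tarski, A. (1951). \emph{A Decision Method for Elementary Algebra and Geometry}, 2nd edition. University of California Press.
\end{list}

\end{document}
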